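\documentclass[11pt,letterpaper]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{The Qubit Cost of Quantum Speed-ups\\ for Block-Encoded Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum computer can solve a semidefinite program (SDP) with $n\times n$ matrices, $m$ constraints and bounded solutions to accuracy $\delta$ with $(\sqrt n+\sqrt m)\poly(\log(nm),1/\delta)$ queries. We determine how many qubits this speed-up needs when the matrices are given by block-encodings, $m=n$ and $1/\delta=n^{o(1)}$. For every fixed $\alpha\in(1/2,3/5)$, solving such SDPs with $n^{\alpha}$ queries takes $\Theta(\delta^{-2}\log^2 n)$ qubits. The lower bound allows unlimited classical memory, gates and intermediate measurements.

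We also show that on smaller machines the $\sqrt{nm}$ scaling of the original Brand\~ao--Svore solver is optimal. For $\sqrt n\le m\le n^2$ and $\delta=1/\log n$, every solver with $o(\log^2 n)$ qubits and $n^{o(1)}$ classical bits makes $(nm)^{1/2-o(1)}$ queries. Both results hold for linear programs with the usual entry oracle if bits and qubits are counted together.
\end{abstract}

\section{Introduction}

The variable of an $n$-dimensional semidefinite program is, up to normalization, a state of $\log n$ qubits. This makes semidefinite programming an attractive target for quantum computers: one may hope to solve a very large program quickly on a very small machine.

Brand\~ao and Svore \cite{BS17} gave the first quantum SDP solver. Its cost grows as $\sqrt{nm}$, and they proved a lower bound of $\Omega(\sqrt n+\sqrt m)$. They asked whether this gap can be closed, and whether some version of the solver could run on a device with a few hundred qubits. The gap was soon closed by faster algorithms \cite{BKL19,AG19}. These algorithms, however, gave up the small machine. They gain their speed by storing many copies of a Gibbs state at once, and the number of copies grows polynomially with the inverse accuracy.

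In this paper we show that, for block-encoded inputs, the two goals are incompatible in the worst case. When $m=n$ and $1/\delta=n^{o(1)}$, any solver that comes close to $\sqrt n+\sqrt m$ queries needs room for $\Omega(\delta^{-2}\log m)$ states of $\log n$ qubits each, whatever method it uses. With only $O(\log n)$ qubits, little classical memory and small enough $\delta$, the product $\sqrt{nm}$ is essentially the true complexity.

\subsection{Semidefinite Programs}

We consider programs of the form
\begin{equation}\label{sdp}
\OPT=\max\big\{\tr(CX)\;:\;X\ge0,\ \ \tr X\le R,\ \ \tr(A_jX)\le b_j\ \ \forall j\in[m]\big\},
\end{equation}
where $C,A_1,\dots,A_m$ are $n\times n$ Hermitian matrices of operator norm at most one. We write $r$ for a bound on the $\ell_1$-norm of an optimal dual solution. If all the matrices are diagonal, Eq.~\eqref{sdp} is a linear program (LP).

The solver of \cite{BS17} runs the multiplicative weight method \cite{AK07} on quantum Gibbs states. Van Apeldoorn et al.\ \cite{AGGW17} improved its dependence on $\gamma=Rr/\delta$, and asked whether $\Omega(\sqrt{nm})$ queries are needed for constant $\gamma$. Without a memory restriction they are not. Building on the quantum OR lemma \cite{HLM17}, Refs.~\cite{BKL19,AG19} separated the cost of preparing states from the cost of searching for a violated constraint. The bound of \cite{AG19} is $\tilde O((\sqrt m+\sqrt n\gamma)\gamma^4)$. For sparse matrices this reuse of samples has a classical counterpart \cite{BDGV26}. The lower bounds of \cite{BS17,AGGW17,AG19} do not involve memory.

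Quantum tradeoffs between queries and space were long known only for problems with many outputs, such as sorting \cite{KSW07} and evaluating a list of linear inequalities \cite{ASW06}. They have recently been proved for problems with short outputs \cite{HHL26,GJX26}, including collision finding \cite{MZ26,Col26}. Quantum memory is also known to be needed for some tasks of learning from copies of a state \cite{CCHL21}. We know of no earlier bound on the memory needed to approximate the value of an SDP or LP with few quantum queries, beyond the size of the query register.

\subsection{Problem Statement}\label{model}

Throughout, $R=r=2$, $0<\delta\le1/8$ and $\sqrt n\le m\le n^2$. We write $\log$ for the logarithm in base two.

\medskip
\noindent\textit{Input Model}: We use the operator model of \cite{AG19}. A query applies $\sum_j\ket j\bra j\otimes U_j$ or its inverse, controlled on one qubit. Here $U_j$ is a unitary with $O(\log n)$ ancilla qubits whose top-left block is $A_j$. The matrix $C$ is given in the same way, and the $b_j$ by an oracle for their binary expansions. For LPs we use instead the usual oracle for the diagonal entries, which is the model of \cite{BS17} with sparsity one.

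\medskip
\noindent\textit{Memory}: An $(S,L,T)$-algorithm has $S$ qubits, including the query registers, and a classical register of $L\le\infty$ bits. It makes $T$ queries. Between queries it applies an arbitrary quantum instrument with finitely many outcomes, and updates the classical register from the outcome. The instrument may depend in any way on the number of queries made so far and on the classical register. Thus gates, measurements, resets, randomness and coherent reading of the classical memory are all free.

\medskip
\noindent\textit{Output}: The last outcome must be within $\delta$ of $\OPT$ with probability at least $2/3$. We then call the algorithm an $(S,L,T)$-\emph{solver}. It does not have to produce a solution.

\section{Results}

We first describe the proofs informally. We then state the lower bounds, compare them with upper bounds, and list what remains open.

\subsection{Main Ideas}

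Our hard programs hide $k$ random states, which we call \emph{keys}, and an $m\times k$ table of signs. Row $j$ of the table lists the eigenvalues of $2A_j-I$ on the keys. Column $i$ can be read only with key $i$, and producing a key takes about $\sqrt n$ queries, as for the marked-state oracle of Aaronson and Kuperberg \cite{AKu07}. The value of the program depends on whether some rows have an unusually large mean. A large machine prepares all the keys once and then searches the rows. A small machine has to keep exchanging keys.

The first step is to make this precise, although keys may be stored in superposition or in encoded form. We cut the computation into short \emph{windows} and pay a factor $2^S$ for the unknown state at the start of a window, as in \cite{BC82,KSW07}. We then take high moments of the operator of the window, so that only a small root of $2^S$ survives. This is in the spirit of the treatment of quantum advice in \cite{CGLQ20,Liu23}. The new point is the operator to which we apply it: the window averaged over a row with a \emph{complex} bias $\theta$. Its norm is at most $\exp(O(|\theta|^2S/\log n))$, as if the window read only $O(S/\log n)$ entries of the row. The square of $\theta$ is the source of the factor $\delta^{-2}$.

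The second step is analytic continuation. A window is insensitive to a typical unbiased row. Hadamard's three-circles theorem, with the bound above on the outer circle, shows that it is also insensitive to a biased row. A hybrid argument \cite{BBBV97} then adds up the windows. Unlimited classical memory is handled by showing that $T$ queries yield only about $T^2/n$ bits of classical information on the keys.

The $\sqrt{nm}$ bound needs a third idea. If a window cannot use all $k$ keys, it can be simulated by $k$ players, each of whom sees all columns but one. A random projection compresses the measurement record, so the simulation is cheap even for irreversible algorithms. Sherstov's bound for multiparty disjointness \cite{She14} then forces nearly $\sqrt m$ windows, each of nearly $\sqrt n$ queries.

\subsection{Lower Bounds}

\begin{thm}\label{main}
There is an absolute constant $C_0$ such that for every $\eta>0$ there is a $c>0$ for which the following holds when $n$ is large enough. Every $(S,L,T)$-solver for SDPs with $S\le c\,\delta^{-2}\log n\log m$ satisfies
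\begin{equation}\label{mainbound}
T\ \ge\ \delta^{C_0}\,n^{-\eta}\,\max\left\{(n^2m)^{1/5},\ \frac{n^{1/4}m^{1/2}}{(L+1)^{3/4}}\right\}.
\end{equation}
\end{thm}

The first term holds for $L=\infty$. It exceeds $\sqrt n+\sqrt m$ polynomially when $m=n^{a}$ with $1/2<a<4/3$. For $m=n$ the two terms are $n^{3/5}$ and $(n/(L+1))^{3/4}$.

With fewer qubits and small $L$ we obtain the optimal exponent.

\begin{thm}\label{product}
For every $\eta>0$ there is a $c>0$ for which the following holds when $n$ is large enough. Every $(S,L,T)$-solver for SDPs with $S\le c\min\{1/\delta,\log n\}\log n$ satisfies
\[
T\ \ge\ n^{-\eta}\,\frac{\sqrt{nm}}{(L+1)^{3/2}}.
\]
\end{thm}

In particular, for any constant $K$, a constant accuracy $\delta=c/K$ is enough to force this bound on solvers with $K\log n$ qubits. For linear programs the same proofs give the following.

\begin{thm}\label{lp}
For every $\eta>0$ there is a $c>0$ such that, when $n$ is large enough, every $(S,L,T)$-solver for LPs with the entry oracle satisfies:
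\begin{enumerate}
\item If $S+L\le c\,\delta^{-2}\log n\log m$, then $T\ge\delta^{C_0}n^{1/4-\eta}m^{1/2}$.
\item If $S+L\le c\min\{1/\delta,\log n\}\log n$, then $T\ge n^{-\eta}\sqrt{nm}$.
\end{enumerate}
\end{thm}

\subsection{Upper Bounds}

The next statement counts the memory of known algorithms, with small changes. We check it in Appendix~\ref{appendix}.

\begin{prop}\label{upper}
For every fixed $\eta>0$ there are solvers for SDPs and for LPs with $L=O(\delta^{-2}\log n\log m)$ and either of the following:
\begin{enumerate}
\item $S=O(\log(n/\delta))$ and $T=\sqrt{nm}\,\poly(\log n,1/\delta)$;
\item $S=O(\delta^{-2}\log n\log m)$ and $T=n^{\eta}(\sqrt n+\sqrt m)\poly(\log n,1/\delta)$.
\end{enumerate}
\end{prop}

Comparing it with the three theorems gives:

\begin{cor}\label{tight}
\begin{enumerate}
\item Let $m=n$ and $1/\delta=n^{o(1)}$. For fixed $\alpha\in(1/2,3/5)$, the least $S$ for which SDPs have an $(S,\infty,n^\alpha)$-solver is $\Theta(\delta^{-2}\log^2n)$. For fixed $\alpha\in(1/2,3/4)$, the least $S+L$ for which LPs have an $(S,L,n^\alpha)$-solver is $\Theta(\delta^{-2}\log^2n)$. The constants depend on $\alpha$.
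\item Let $\delta=1/\log n$. SDP solvers with $S=o(\log^2n)$ and $L=n^{o(1)}$ need $(nm)^{1/2-o(1)}$ queries, and $\tilde O(\sqrt{nm})$ queries suffice with $S=O(\log n)$ and $L=O(\log^4n)$.
\end{enumerate}
\end{cor}

\subsection{Discussion and Open Questions}

The copies stored by the solvers of \cite{BKL19,AG19} are not an artifact of the OR lemma. In the setting of Corollary~\ref{tight}, passing from $\sqrt{nm}$ to nearly $\sqrt n+\sqrt m$ queries necessarily turns a qubit count logarithmic in $1/\delta$ into one quadratic in $1/\delta$. This happens already for packing programs whose constraints are commuting projectors. The bounds are asymptotic and worst-case, and our constants $c$ are small. They do not exclude small solvers for structured programs.

Three questions remain.
\begin{itemize}
\item Does a bound on qubits alone hold for sparse SDPs with an entry oracle? In that model we bound only $S+L$. The hard instances could not be LPs, whose Gibbs samples can be stored classically.
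\item What is the right exponent with few qubits and unlimited classical memory? For $m=n$ we place it between $3/5$ and $1$.
\item Does Theorem~\ref{product} extend to the full range of $S$ covered by Theorem~\ref{main}?
\end{itemize}

\section{Analysis of a Window}

\subsection{The Hard Programs}

Fix $k\le n$, let $d=\lfloor n/k\rfloor$, and regard $\mathbb C^k\otimes\mathbb C^d$ as a subspace of $\mathbb C^n$. We use two kinds of independent random keys $\psi_1,\dots,\psi_k$:
\begin{itemize}
\item \emph{phase keys} $\ket{\psi_i}=d^{-1/2}\sum_{v=1}^d z_{iv}\ket{i,v}$, with uniform signs $z_{iv}$;
\item \emph{basis keys} $\ket{\psi_i}=\ket{i,z_i}$, with $z_i$ uniform in $[d]$.
\end{itemize}
Let $P_i=\ket{\psi_i}\bra{\psi_i}$. Given a table $x\in\{\pm1\}^{m\times k}$, take $C=I$, $R=2$, $b_j=1$ and
\[
A_j=I-\sum_{i\,:\,x_{ji}=-1}P_i .
\]
The dual optimum is at most $2$ and all dual costs are at least $1$, so $r=2$ is valid.

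We use the block-encoding $U_j=I-2\ket-\bra-\otimes(I-A_j)$, which has one ancilla qubit. A controlled query is then the self-inverse unitary
\begin{equation}\label{oracle}
O(x)=I-2\sum_{i=1}^kQ_i\otimes P_i,\qquad
Q_i=\ket1\bra1\otimes\sum_j\frac{1-x_{ji}}2\ket j\bra j\otimes\ket-\bra-.
\end{equation}
It has degree one in the entries of $x$. For basis keys the program is an LP, and $U_j$ adds the complement of a diagonal entry of $A_j$ to the ancilla modulo two. So in that case Eq.~\eqref{oracle} is the entry oracle, up to a fixed gate.

\begin{lem}\label{value}
Let $\mu\in[0,1]$. If every row of $x$ has mean at most $\mu$, then $\OPT\ge2/(1+\mu)$. If there is a nonempty set of rows on which every column has mean at least $\mu$, then $\OPT\le2/(1+\mu)$.
\end{lem}
\begin{proof}
In the first case $X=\frac{2}{(1+\mu)k}\sum_iP_i$ is feasible. In the second case the average of the $A_j$ over the given rows is at least $\frac{1+\mu}2I$.
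\end{proof}

\subsection{Windows and Their Expansion}

Refine each instrument of the algorithm so that every outcome has a single Kraus operator. The list $\tau$ of outcomes so far is the \emph{transcript}. It determines the content of the classical register. We keep it for the analysis even if the algorithm forgets it.

Cut the computation into $\ell=\lceil T/w\rceil$ windows of at most $w$ queries each. After $t$ windows the state is a unit vector $\Psi_t=\sum_\tau\ket\tau\otimes\varphi_\tau$ with $\varphi_\tau\in\mathbb C^{2^S}$, and
\[
\Psi_t=\mathbf V_t\Psi_{t-1},\qquad \mathbf V_t=\sum_\tau\ket\tau\bra\tau\otimes V_\tau .
\]
Each $V_\tau$ is an isometry on $\mathbb C^{2^S}$ that appends the new outcomes. It is a product of at most $w$ queries and of isometries independent of the input. We call $V_\tau$ a window too. If $L$ is finite, at most $2^L$ different windows occur for each $t$.

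More generally, a \emph{word of length $v$} is a product
\[
W=G_v\,O(x^{(v)})\cdots G_1\,O(x^{(1)})\,G_0,
\]
where the tables $x^{(t)}$ and the contractions $G_t$ do not depend on the keys. Expand each query by Eq.~\eqref{oracle}. For $K\subseteq[k]$, let $W^K$ be the sum of the terms in which the set of indices $i$ that occur is exactly $K$. Then $W=\sum_KW^K$, and $W^K$ depends only on the columns in $K$ of the tables.

For a random number or vector $Y$ we write $\|Y\|_{L_q}=(\E\|Y\|^q)^{1/q}$, with the expectation over the keys. \emph{We allow any $q\ge2$ for phase keys, and only $q=2$ for basis keys.} Put $\lambda=\sqrt{q/d}$.

\begin{lem}\label{expansion}
For a word $W$ of length at most $v$ and a fixed unit vector $\varphi$, we have $\|W^K\varphi\|_{L_q}\le(2v\lambda)^{|K|}$.
\end{lem}
\begin{proof}
For a vector $\xi$ independent of key $i$ we have $\|P_i\xi\|_{L_q}\le\lambda\|\xi\|_{L_q}$. For basis keys this is immediate. For phase keys it is the Khintchine inequality in Hilbert space, $\|\sum_vz_v\xi_v\|_{L_q}\le\sqrt q\,(\sum_v\|\xi_v\|^2)^{1/2}$.

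Let $h=|K|$. Group the terms of $W^K$ by the order $i_1,\dots,i_h$ and the times $t_1<\dots<t_h$ at which the indices first occur. There are at most $v^h$ groups. The sum of a group is a single product. At time $t_e$ it has the factor $-2Q_{i_e}\otimes P_{i_e}$. At any other time it has the unitary $I-2\sum_iQ_i\otimes P_i$, where the sum runs over the indices that have already occurred. The vector to which $P_{i_e}$ is applied at time $t_e$ is therefore independent of key $i_e$. By induction on $e$, the group contributes at most $(2\lambda)^h$.
\end{proof}

As a first application take $k=1$ and $q=2$, and let $W$ be the whole algorithm on the table with all entries $-1$. Then $W^\emptyset$ is the algorithm on the table with all entries $+1$. The two values of $\OPT$ are $2$ and $1$, so $2T\sqrt{2/n}\ge1/3$. Hence every solver has
\begin{equation}\label{grover}
T\ge\sqrt n/9,\qquad\text{and so}\qquad \ell\le10\,T/w\quad\text{for }1\le w\le\sqrt n .
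\end{equation}

\subsection{Averaging over a Biased Row}

Let $x^{j,a}$ be the table $x$ with row $j$ replaced by $a\in\{\pm1\}^k$. For $\theta\in\mathbb C$ put
\[
\nu_\theta(a)=\prod_{i=1}^k\frac{1+\theta a_i}2 .
\]
For $\theta\in[-1,1]$ this is the law of independent signs of mean $\theta$. For a window $V$, a table $x$ and a row $j$, define the operator-valued polynomial
\[
\overline V(\theta)=\sum_a\nu_\theta(a)\,V(x^{j,a}).
\]
The triangle inequality only gives $\|\overline V(\theta)\|\le e^{k|\theta|^2/2}$. The next lemma in effect replaces $k$ by the number of keys that fit in memory.

\begin{lem}\label{analytic}
Let $p\ge1$ be an integer and $\Lambda>0$, and suppose that $4pwk\lambda\,e^{4p\Lambda^2}\le1$. Then for fixed $V$, $x$ and $j$,
\[
\Big\|\,\sup_{|\theta|\le\Lambda}\|\overline V(\theta)\|^{2p}\,\Big\|_{L_q}\le9\cdot2^S .
\]
\end{lem}
\begin{proof}
Fix $\theta$ with $|\theta|=2\Lambda$. The operator $Y=(\overline V(\theta)^\dagger\overline V(\theta))^p$ on $\mathbb C^{2^S}$ is a linear combination of words $W(a^1,\dots,a^{2p})$ of length at most $2pw$. Each coefficient is a product of $2p$ factors $\nu_\theta(a^e)$ or $\nu_{\bar\theta}(a^e)$.

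Split each word into its parts $W^K$. The part $W^K$ does not depend on the signs $a^e_i$ with $i\notin K$, and summing the coefficients over these signs gives a factor of exactly one. The remaining coefficients have total absolute value
\[
\Big(\frac{|1+\theta|+|1-\theta|}2\Big)^{2p|K|}\le(1+|\theta|^2)^{p|K|}\le e^{4p\Lambda^2|K|}.
\]
Applying Lemma~\ref{expansion} to each of the $2^S$ basis vectors, we obtain
\[
\|\tr Y\|_{L_q}\le2^S\sum_{K\subseteq[k]}\big(4pw\lambda e^{4p\Lambda^2}\big)^{|K|}\le2^S(1+1/k)^k\le e\,2^S .
\]
Now $\|\overline V(\theta)\|^{2p}\le\tr Y$. The function $\|\overline V(\theta)\|^{2p}$ is nonnegative and subharmonic. By the Poisson formula, its supremum over $|\theta|\le\Lambda$ is at most three times its mean over $|\theta|=2\Lambda$. Minkowski's inequality finishes the proof.
\end{proof}

A bound of this kind lets us pass from unbiased rows to biased ones.

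\begin{lem}\label{continuation}
Let $F:\{\pm1\}^k\to[0,1]$ and $g(\theta)=\sum_a\nu_\theta(a)F(a)$. Let $u\ge2$, $\kappa\ge1/m$ and $\theta_*\in(0,1]$ with $k\theta_*^2\le20\ln m$. If $g(0)\le\kappa$, and $|g(\theta)|\le m$ for $|\theta|\le u^{u-1}\theta_*$, then $g(\theta_*)\le\kappa\,m^{23/u}$.
\end{lem}
\begin{proof}
We may assume $\kappa\le1$. For a uniform sign $a_i$,
\[
\E|1+\theta a_i|^u=\E(1+2a_i\operatorname{Re}\theta+|\theta|^2)^{u/2}\le e^{u|\theta|^2/2}\cosh(u\operatorname{Re}\theta)\le e^{u^2|\theta|^2}.
\]
We have $g(\theta)=\E[F(a)\prod_i(1+\theta a_i)]$ for uniform $a$. So on the circle $|\theta|=\theta_*/u$, H\"older's inequality gives
\[
|g(\theta)|\le\kappa^{1-1/u}e^{k\theta_*^2/u}\le\kappa\,m^{21/u}.
\]
Apply the three-circles theorem with radii $\theta_*/u$, $\theta_*$ and $u^{u-1}\theta_*$. The outer circle has weight $1/u$, and therefore $g(\theta_*)\le(\kappa m^{21/u})^{1-1/u}m^{1/u}\le\kappa m^{23/u}$.
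\end{proof}

\section{Dependence on the Table and on the Keys}

We first bound the effect of one unbiased row on one window. The state entering the window may depend on the whole table.

\begin{lem}\label{sensitivity}
Fix the keys. Let $x$ have at least $m/2$ independent uniform rows, with the other rows fixed. Let $x'=x^{j,a}$, where $j$ is uniform among the random rows and $a$ is uniform. Then for every $t$,
\[
\E\big\|(\mathbf V_t(x')-\mathbf V_t(x))\Psi_{t-1}(x)\big\|^2\le4\kappa,\qquad\text{where}\quad\kappa=\frac{17\min\{T,(S+L)w\}}m .
\]
\end{lem}
\begin{proof}
Let $f$ be a polynomial of degree at most $D$ in $x$ with values in a Hilbert space. Each monomial meets at most $D$ rows, so Parseval's identity gives
\begin{equation}\label{influence}
\E\|f(x')-f(x)\|^2\le\frac{4D}m\,\E\|f(x)\|^2 .
\end{equation}
Let $V(x)$ be an isometry for all $x$, and suppose that both $f$ and $Vf$ have degree at most $D$. We have
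\[
(V(x')-V(x))f(x)=\big[(Vf)(x')-(Vf)(x)\big]-V(x')\big[f(x')-f(x)\big].
\]
Hence Eq.~\eqref{influence} implies
\begin{equation}\label{leibniz}
\E\|(V(x')-V(x))f(x)\|^2\le\frac{16D}m\,\E\|f(x)\|^2 .
\end{equation}
Taking $V=\mathbf V_t$ and $f=\Psi_{t-1}$ gives the bound $16T/m$.

Now let $\sigma=S+L$ be finite. Let $V$ be the direct sum of the $t$-th windows over all contents of the classical register. It is an isometry on a space of dimension $2^\sigma$. Put
\[
M(x)=\E_{j,a}\,(V(x')-V(x))^\dagger(V(x')-V(x)).
\]
The quantity in the lemma is at most $\E\|M(x)\|$, and $M$ has degree at most $2w$. Eq.~\eqref{leibniz} with $f=M^\sigma$ and the Hilbert--Schmidt norm reads
\[
\E\tr M^{2\sigma+1}\le\frac{48\sigma w}m\,\E\tr M^{2\sigma}.
\]
By H\"older's inequality, $(2^{-\sigma}\E\tr M^{2\sigma+1})^{1/(2\sigma+1)}\le48\sigma w/m$. Thus $\E\|M\|\le\sqrt2\cdot48\sigma w/m\le68\sigma w/m$.
\end{proof}

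Next we bound what a classical record can reveal about phase keys. The proof tracks the Fourier degree in the signs $z$, as in Zhandry's recording technique \cite{Zha19}.

\begin{lem}\label{information}
For phase keys and a fixed table, the mutual information between the keys and the complete transcript is at most $I_T:=2(1+4T/\sqrt d)^2$ nats.
\end{lem}
\begin{proof}
View the state as a vector-valued function of $z$, that is, as a unit vector $\Psi$ in $L_2$. Let $\mathcal N$ multiply the Fourier component of degree $e$ by $e$, and write $y=1+\langle\Psi,\mathcal N\Psi\rangle$. Initially $y=1$, and isometries independent of the keys do not change $y$.

Write $O=I-2JQJ^\dagger$, with $J=\sum_i\ket{\psi_i}\bra i$ and the projector $Q=\sum_iQ_i\otimes\ket i\bra i$. Multiplication by $z_{iv}$ is the sum of an operator $z^+_{iv}$ that adds $z_{iv}$ to the monomials lacking it, and its adjoint $z^-_{iv}$ that removes it. So $J=J_++J_-$, with $J_\pm=d^{-1/2}\sum_{i,v}\ket{i,v}\bra i\,z^\pm_{iv}$. Since $\sum_{i,v}z^+_{iv}z^-_{iv}=\mathcal N$,
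\[
J_+^\dagger J_+\le I,\qquad J_-^\dagger J_-\le\mathcal N/d,\qquad[\mathcal N,O]=-4\big(J_+QJ_-^\dagger-J_-QJ_+^\dagger\big).
\]
Each of the two products in the last bracket shifts the degree by a fixed amount, and has norm at most $\sqrt{(e+1)/d}$ on degree $e$. Therefore $\|[\mathcal N,O]\Psi\|\le8\sqrt{y/d}$. A query changes $y$ by $\langle O\Psi,[\mathcal N,O]\Psi\rangle$, so it increases $\sqrt y$ by at most $4/\sqrt d$. At the end, $y\le(1+4T/\sqrt d)^2$.

The logarithmic Sobolev inequality on the cube \cite{Gro75} states that $\Ent(f^2)\le2\langle f,\mathcal Nf\rangle$ for real $f$, where $\Ent(h)=\E[h\ln h]-\E[h]\ln\E[h]$. Apply it to $f_\tau(z)=\|\varphi_\tau(z)\|$. The form $\langle f,\mathcal Nf\rangle$ is a sum of squared differences along the edges of the cube, so $\langle f_\tau,\mathcal Nf_\tau\rangle\le\langle\varphi_\tau,\mathcal N\varphi_\tau\rangle$. The mutual information equals $\sum_\tau\Ent(f_\tau^2)$, which is therefore at most $2y$.
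\end{proof}

\section{The Qubit Threshold}

\begin{thm*}[Theorem~\ref{main}, restated]
If $S\le c\,\delta^{-2}\log n\log m$, with $c=c(\eta)$ small and $n$ large, then every $(S,L,T)$-solver for SDPs satisfies Eq.~\eqref{mainbound}.
\end{thm*}

\begin{proof}
We use phase keys. Both terms of the maximum in Eq.~\eqref{mainbound} are at most $m\le n^2$. We may thus assume that $T\le m$ and, taking $C_0\ge20$, that $\delta\ge n^{-1/10}$.

Fix $\zeta\in(0,1/2)$. We write $f\lesssim g$ if $f\le n^{O(\zeta)}\delta^{-O(1)}g$ for all $n\ge n_0(\zeta)$, with absolute constants in the exponents. At the end $\zeta$ is taken to be a small multiple of $\eta$.

\medskip
\noindent\textit{Reduction to one row.} Put
\[
\varepsilon=2\delta,\qquad\theta_*=3\varepsilon,\qquad k=\lceil2\varepsilon^{-2}\ln(100m)\rceil,\qquad B=\lceil2\varepsilon^{-2}\ln(100k)\rceil .
\]
For large $n$ we have $k\theta_*^2\le20\ln m$, $B\le m/20$, $k,B\lesssim1$ and $d\gtrsim n$. Let $\mathcal D_h$ be the law of a table in which $h$ randomly placed rows are drawn from $\nu_{\theta_*}$ and the other rows are uniform.

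By Hoeffding's inequality and Lemma~\ref{value}, $\OPT\ge2/(1+\varepsilon)$ with probability at least $0.99$ under $\mathcal D_0$. Likewise $\OPT\le2/(1+2\varepsilon)$ with probability at least $0.99$ under $\mathcal D_B$. These two values differ by more than $2\delta$. Say that the solver accepts if its output exceeds their midpoint. Its acceptance probabilities under $\mathcal D_0$ and $\mathcal D_B$ differ by at least $0.3$. So they differ by at least $0.3/B$ under $\mathcal D_h$ and $\mathcal D_{h+1}$, for some $h<B$.

By averaging, we can fix the positions and contents of $h$ biased rows and keep this gap. Let $x$ be uniform on the other rows, and let $j$ be uniform among them. The distance between two unit vectors bounds the difference of their acceptance probabilities. Hence, with $a\sim\nu_{\theta_*}$ and random keys,
\begin{equation}\label{gap}
\E\|\Psi_\ell(x^{j,a})-\Psi_\ell(x)\|\ge0.3/B .
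\end{equation}

\noindent\textit{Choice of the windows.} Put
\[
u=\lceil1/\zeta\rceil,\qquad\Lambda=u^{u-1}\theta_*,\qquad p=\Big\lfloor\frac{\zeta\ln n}{4\Lambda^2}\Big\rfloor,\qquad w=\Big\lfloor\frac{\sqrt{d/q}}{4pk\,n^\zeta}\Big\rfloor .
\]
For large $n$ we have $6\le p\lesssim1$, and $p\ge c\,\delta^{-2}\log n$ for some $c=c(\zeta)>0$. With this $c$, the hypothesis gives $2^S\le m^p$ and $S\lesssim1$. We run the argument with two choices of $q$, one for each term of Eq.~\eqref{mainbound}:
\[
\text{(A)}\quad q=400B^2(I_T+1),\qquad\qquad\text{(B)}\quad q=L+2\quad(L\text{ finite}).
\]
In case (A), $q\lesssim T^2/n$ by Eq.~\eqref{grover}.

If $w=0$, then $q\gtrsim n$. In case (A) this gives $T\gtrsim n\ge(n^2m)^{1/5}$. In case (B) it gives $n^{1/4}m^{1/2}(L+1)^{-3/4}\lesssim\sqrt n\lesssim T$. So we may assume $w\ge1$. Then $w\gtrsim\sqrt{n/q}$, and Lemma~\ref{analytic} applies.

\medskip
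\noindent\textit{Bad transcripts are rare.} Consider transcripts ending at a boundary between windows, including the empty one. Given $x$ and the keys, call such a $\tau$ \emph{bad} if $\sup_{|\theta|\le\Lambda}\|\overline V_\tau(\theta)\|>m$ for some row $j$. Complete transcripts are never bad. For fixed $x$ and $\tau$, Lemma~\ref{analytic} and Markov's inequality give
\begin{equation}\label{badprob}
\Pr_{\rm keys}[\tau\text{ is bad}]\le m\,(9\cdot2^Sm^{-2p})^q\le m^{-4q}.
\end{equation}
Let $\beta$ be the probability, given $x$ and the keys, that the run produces a transcript with a bad prefix. We claim that
\begin{equation}\label{beta}
\E\beta\le(20B)^{-2}.
\end{equation}

In case (B), a union bound over the at most $m2^L$ different windows gives $\E\beta\le m2^Lm^{-4q}\le m^{-2}$, which suffices.

In case (A), fix $x$. Let $\mathsf P$ be the joint law of the keys and the complete transcript, and let $\mathsf Q$ be the product of its marginals. Let $\mathcal E$ be the event that some prefix is bad. By Eq.~\eqref{badprob}, $\mathsf Q(\mathcal E)\le m\cdot m^{-4q}\le e^{-q}$. Monotonicity of relative entropy gives $\mathsf P(\mathcal E)\ln(1/\mathsf Q(\mathcal E))\le D(\mathsf P\|\mathsf Q)+\ln2$. By Lemma~\ref{information}, $\mathsf P(\mathcal E)\le(I_T+1)/q$, which proves Eq.~\eqref{beta}.

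\medskip
\noindent\textit{The hybrid argument.} Let $\Phi_t$ be the part of $\Psi_t(x)$ on transcripts with no bad prefix, where a transcript counts as its own prefix. Let $\Xi_t$ be the part on bad transcripts with no shorter bad prefix. These vectors do not depend on $j$ or $a$. They satisfy $\Psi_0=\Phi_0+\Xi_0$ and $\mathbf V_t(x)\Phi_{t-1}=\Phi_t+\Xi_t$.

Write $x'=x^{j,a}$ and $\mathbf U_t=\mathbf V_\ell(x')\cdots\mathbf V_{t+1}(x')$. By induction on the number of windows,
\[
\Psi_\ell(x')=\Phi_\ell+\sum_{t=1}^\ell\mathbf U_t\big(\mathbf V_t(x')-\mathbf V_t(x)\big)\Phi_{t-1}+\sum_{t=0}^{\ell}\mathbf U_t\Xi_t .
\]
The operators $\mathbf U_t$ only extend transcripts, and a transcript has at most one shortest bad prefix. The terms of the last sum are therefore orthogonal, and the sum has norm $\sqrt\beta$. Also $\|\Psi_\ell(x)-\Phi_\ell\|=\sqrt\beta$. Define
\[
F_t(a)=\tfrac14\,\E_{x,j,{\rm keys}}\big\|(\mathbf V_t(x^{j,a})-\mathbf V_t(x))\Phi_{t-1}\big\|^2\in[0,1],\qquad g_t(\theta)=\sum_a\nu_\theta(a)F_t(a).
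\]
Eqs.~\eqref{gap} and \eqref{beta} and Jensen's inequality now give
\begin{equation}\label{sum}
\frac{0.2}B\le\sum_{t=1}^\ell2\sqrt{g_t(\theta_*)} .
\end{equation}

We check the two hypotheses of Lemma~\ref{continuation}. Since $\mathbf V_t$ is block diagonal in $\tau$, replacing $\Psi_{t-1}$ by $\Phi_{t-1}$ can only decrease the norm in Lemma~\ref{sensitivity}. Thus $g_t(0)\le\kappa$. Next, put $\overline{\mathbf V}_t(\theta)=\sum_\tau\ket\tau\bra\tau\otimes\overline V_\tau(\theta)$ and $\Phi=\Phi_{t-1}$. Expanding the square, we find for all complex $\theta$ that
\[
4g_t(\theta)=\E\Big[2\|\Phi\|^2-\big\langle\mathbf V_t(x)\Phi,\overline{\mathbf V}_t(\theta)\Phi\big\rangle-\big\langle\overline{\mathbf V}_t(\bar\theta)\Phi,\mathbf V_t(x)\Phi\big\rangle\Big].
\]
No transcript in the support of $\Phi$ is bad. So $|g_t(\theta)|\le(2+2m)/4\le m$ for $|\theta|\le\Lambda$.

Lemma~\ref{continuation} gives $g_t(\theta_*)\le\kappa m^{23/u}\lesssim\kappa$. By Eqs.~\eqref{sum} and \eqref{grover},
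\[
1\lesssim\frac Tw\sqrt{\frac{\min\{T,(S+L)w\}}m}.
\]
In case (A) we have $w\gtrsim n/T$, and hence $T^{5/2}\gtrsim n\sqrt m$. In case (B) we have $w\gtrsim\sqrt{n/(L+1)}$, and hence
\[
T\gtrsim\sqrt{\frac{wm}{L+1}}\gtrsim\frac{n^{1/4}m^{1/2}}{(L+1)^{3/4}}.\qedhere
\]
\end{proof}

\section{The $\sqrt{nm}$ Bound}

In number-on-the-forehead disjointness, $k$ players must decide whether a table $x\in\{\pm1\}^{m\times k}$ has a row of all $+1$. Player $i$ sees every column except column $i$. We use two published results.

\begin{lem}[Sherstov \cite{She14}]\label{sherstov}
Every bounded-error quantum protocol for this problem communicates at least $\sqrt m/2^{O(k)}$ qubits.
\end{lem}

\begin{lem}[Robust oblivious amplitude amplification \cite{GSLW19}]\label{oaa}
Let $N$ be odd. Suppose that a given block of a unitary $U$ is within $\xi$ of $\sin(\frac\pi{2N})W$ in operator norm, where $W$ is an isometry. Then $N$ uses of $U$ and $U^\dagger$, together with reflections that depend only on the position of the block, implement $W$ with error at most $2N\xi$.
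\end{lem}

\begin{thm*}[Theorem~\ref{product}, restated]
If $S\le c\min\{1/\delta,\log n\}\log n$, with $c=c(\eta)$ small and $n$ large, then every $(S,L,T)$-solver for SDPs has $T\ge n^{-\eta}\sqrt{nm}/(L+1)^{3/2}$.
\end{thm*}

\begin{proof}
We use phase keys, and may assume that $L$ is finite and $T\le n^2$. Fix $\zeta\in(0,1/2)$ and put
\[
c=\frac{\zeta^2}{22},\qquad k=\Big\lceil\frac{S/\log n+9}\zeta\Big\rceil,\qquad q=L+2,\qquad w=\Big\lfloor\frac{\sqrt{d/q}}{2n^\zeta}\Big\rfloor .
\]
The query register forces $S\ge\log n$, so $k\le11S/(\zeta\log n)$. It follows that $k\le1/(2\delta)$ and $4^k\le n^\zeta$. If $w=0$, then $L\ge n^{1-O(\zeta)}$ and the claim follows from Eq.~\eqref{grover}. So assume $w\ge1$.

By Lemma~\ref{value}, $\OPT\le1$ if $x$ has a row of all $+1$, and $\OPT\ge k/(k-1)>1+2\delta$ otherwise. The solver therefore decides disjointness for every choice of the keys. We simulate it by a protocol in which the keys are public randomness. Fix any table $x$.

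\medskip
\noindent\textit{No window uses all the keys.} Applying Lemma~\ref{expansion} to each basis vector, the operator norm of $V^{[k]}$ has $L_q$-norm at most $2^Sn^{-\zeta k}\le n^{-9}$, for each window $V$. There are at most $n^22^L$ windows. By Markov's inequality, except with probability $n^22^Ln^{-3q}=o(1)$, all of them satisfy $\|V^{[k]}\|\le n^{-6}$.

For $J\subseteq[k]$, let $V_J$ be the window $V$ with the columns outside $J$ replaced by $+1$. Then $V_J=\sum_{K\subseteq J}V^K$, and inclusion--exclusion gives
\begin{equation}\label{inclusion}
V-V^{[k]}=\sum_{J\ne[k]}(-1)^{k-|J|+1}V_J .
\end{equation}
Each $V_J$ on the right is an isometry known to any player $i\notin J$.

\medskip
\noindent\textit{Compressing the outcomes.} The outcomes of a window may be too long to communicate. Let each $V_J$ also output the new content of the classical register. It then maps $\mathbb C^{2^S}$ to $\mathbb C^{2^{S+L}}\otimes\mathcal H$, where $\mathcal H$ holds the outcomes and is discarded. Its matrix entries are vectors in $\mathcal H$ of norm at most one.

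Let $\Gamma:\mathcal H\to\mathbb C^D$ be a public matrix of independent complex Gaussians of variance $1/D$, as in the Johnson--Lindenstrauss lemma \cite{JL84}. For vectors $e,e'$ of norm at most one, $\langle\Gamma e,\Gamma e'\rangle$ has mean $\langle e,e'\rangle$ and variance at most $1/D$. We can thus choose $\log D=O(S+L+\log n)$ so that, by Chebyshev's inequality and a union bound, the following holds with probability $1-o(1)$. In every window, all inner products between entries of the operators $V_J$, $J\subseteq[k]$, are preserved to within $n^{-20}8^{-(S+L)}$.

Write a prime for composition with $I\otimes\Gamma$. Summing the errors over matrix entries gives
\[
\|V_J'^\dagger V_{J'}'-V_J^\dagger V_{J'}\|\le n^{-20}\qquad\text{for all }J,J'\subseteq[k].
\]
In the same way, after the last register is discarded, the outputs of $V'$ and $V$ on any state differ by at most $n^{-20}$ in trace norm. It follows that $\|V_J'\|\le2$, that $\|(V^{[k]})'\|\le2n^{-6}$, and that $V'$ is within $n^{-20}$ of an isometry $W$. By Eq.~\eqref{inclusion}, the operator
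\[
\widetilde V=\sum_{J\ne[k]}(-1)^{k-|J|+1}V_J'
\]
is within $O(n^{-6})$ of $W$.

\medskip
\noindent\textit{The protocol.} At the start of a window, player $1$ holds the $S$ qubits and all players know the classical register. Assign each $J\ne[k]$ to a player outside $J$, who chooses a unitary with $V'_J/2$ as a block. (If $\|V_J'\|>2$, any unitary will do.)

Player $1$ adds a $k$-qubit register in the uniform superposition of the sets $J\ne[k]$. The registers are passed once around the players. Each player applies the unitaries assigned to them, with their signs, controlled on $J$. Player $1$ then undoes the superposition. The resulting unitary has $\widetilde V/(2(2^k-1))$ as a block. A rotation on one more qubit lowers the factor to $\sin(\pi/2N)$ for an odd $N=O(2^k)$. By Lemma~\ref{oaa}, $N$ such rounds implement $W$ with error $O(n^{-6})$. Player $1$ sets the register $\mathbb C^D$ aside, measures the classical register and announces it.

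A window costs $O(k2^k(S+L+\log n))\le n^{O(\zeta)}(L+1)$ qubits of communication. The total error of the simulation is $o(1)$, for every $x$. A constant number of repetitions restores the success probability $2/3$. Newman's sampling argument \cite{New91} removes the public randomness at the cost of $O(\log n)$ bits. Lemma~\ref{sherstov} now gives $\ell\ge n^{-O(\zeta)}\sqrt m/(L+1)$. By Eq.~\eqref{grover},
\[
T\ge\frac{\ell w}{10}\ge n^{-O(\zeta)}\frac{\sqrt{nm}}{(L+1)^{3/2}},
\]
and we take $\zeta$ to be a small multiple of $\eta$.
\end{proof}

It remains to treat linear programs.

\begin{proof}[Proof of Theorem~\ref{lp}]
Store the classical register in qubits. This turns an $(S,L,T)$-solver into an $(S+L,0,T)$-solver. When $L=0$, case (B) of the proof of Theorem~\ref{main} and the proof of Theorem~\ref{product} both use $q=2$, and neither uses Lemma~\ref{information}. They therefore apply to basis keys, for which the hard programs are LPs and Eq.~\eqref{oracle} is the entry oracle.
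\end{proof}

\appendix

\section{Memory of the Known Solvers}\label{appendix}

\begin{proof}[Proof of Proposition~\ref{upper}]
An entry oracle for diagonal matrices gives a block-encoding with $O(1)$ queries, so it is enough to treat SDPs. We use the reduction of \cite[Section 2.2]{AG19}, with $\varepsilon=\Theta(\delta)$ and a binary search on the value. The objective becomes one more constraint.

Each step of the binary search has $O(\varepsilon^{-2}\log n)$ rounds. In a round we are given $\rho\propto\exp(-\varepsilon\sum_tA_{j_t})$, where the $j_t$ are the constraints found so far. Put $v_j=\tr(A_j\rho)-b_j$. We must find a $j$ with $v_j\ge0$, or conclude that all $v_j\le\varepsilon$. The list of the $j_t$ and a few counters take $O(\delta^{-2}\log n\log m)$ classical bits.

A purification of $\rho$ can be prepared to inverse polynomial error with $\sqrt n\poly(\log n,1/\delta)$ queries \cite{AG19,GSLW19}. One estimates the least eigenvalue of the Hamiltonian, applies a polynomial in the Hamiltonian to half of a maximally entangled state, and amplifies. These steps can be done by singular value transformations, each of which adds $O(1)$ qubits \cite{GSLW19}. So the preparation takes $O(\log(n/\delta))$ qubits.

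For the first solver, a Hadamard test on the purification gives an event whose probability is an affine function of $v_j$. A threshold polynomial turns it into a coherent test that separates $v_j\ge\varepsilon$ from $v_j<0$ with inverse polynomial error. Amplitude amplification over $j$ uses $\tilde O(\sqrt m)$ such tests. Only one copy of $\rho$ is present at any time.

For the second solver, let $h=\lceil2/\eta\rceil$. Prepare $O(h^2\varepsilon^{-2}\log m)$ copies of $\rho$ one after another. Hadamard tests on all the copies separate $v_j\ge v$ from $v_j<v-\varepsilon/h$ with error at most $m^{-2}$, for any given threshold $v$. The fast OR lemma (\cite{BKL19}; see \cite[Lemma 5]{AG19}) then distinguishes the same two cases for $\max_{j\in J}v_j$, for any set $J$, with constant bias. It consumes one batch of copies, and uses $\tilde O(\sqrt m)$ tests and $O(\log m)$ further qubits. We reduce its error by repeating it with fresh copies in the same space.

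Start with $J$ the set of all constraints and $v=\varepsilon$. Split $J$ into $\lceil(m+1)^{1/h}\rceil=O(n^\eta)$ nearly equal parts and test each part. Move to a part that is accepted, lower $v$ by $\varepsilon/h$, and repeat. If no part is accepted at the first level, all $v_j<\varepsilon$. Otherwise $\max_{j\in J}v_j\ge v$ holds after every move, and $h$ levels leave a single $j$ with $v_j\ge0$. The copies and their ancillas take $O(\delta^{-2}\log n\log m)$ qubits, and the number of queries is $n^\eta(\sqrt n+\sqrt m)\poly(\log n,1/\delta)$.
\end{proof}

\end{document}
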